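# Nearly Optimal Matrix Product Sketching for Every Pattern of Entry Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Daliri, Freire, Li and Musco showed that $A^TB$ can be approximated to Frobenius error $\epsilon\|A\|_F\|B\|_F$ from independently computed sketches of size $O(s/\epsilon^2)$ when every row has at most $s$ non-zeros. We determine how far this can be improved for *every* pattern of entry magnitudes, up to a $\log(1/\epsilon)$ factor in size and a constant factor in accuracy.

The answer is the value $\Phi_\epsilon(A)$ of an explicit convex program. A coordinated entrywise sampling method stores $O(\Phi_\epsilon(A))$ entries in expectation and has accuracy $O(\epsilon)$. Conversely, every sketch with accuracy $\epsilon/20$, even a biased or nonlinear one, needs $\Omega(\Phi_\epsilon(A)/\log(1/\epsilon))$ bits on some matrix that differs from $A$ only in its signs. An example shows that the logarithm cannot be removed. For unbiased sketches of bounded variance, we find the optimal size up to a constant factor. The value $\Phi_\epsilon(A)$ is always $O(s/\epsilon^2)$ and can be much smaller. For dense matrices whose sorted row entries decay like $1/t$, it is $O(\epsilon^{-2}\log^2(1/\epsilon))$ in every dimension.

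## 1 Introduction

Randomized compression is a standard way to reduce the cost of storing and multiplying large matrices. We study it for the product $A^TB$ of $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times m}$. In the *sketching setting*, two processes with a common random seed compress these matrices to $\mathcal S(A)$ and $\mathcal S(B)$ without communicating. From the two sketches, one must produce an estimate $W$ that, with good probability, has *accuracy* $\epsilon$:

$$\|W-A^TB\|_F\le\epsilon\|A\|_F\|B\|_F. \tag{1}$$

Some matrices can be compressed further than others, and row sparsity is known to help. Our goal is to find the quantity that governs the sketch size. This requires a lower bound that applies to every pattern of entries, so a single family of hard examples will not be enough.

### 1.1 Prior Work

Random projections achieve (1) while storing $O(d/\epsilon^2)$ numbers for $A$ (Sarlós, 2006). Row sampling preserves sparsity, but its classical form uses common sampling probabilities for both matrices (Drineas et al., 2006). Coordinated sampling removes that requirement.

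**Fact 1** (Daliri et al., 2025, Theorem 4). *Given a shared seed, $A$ and $B$ can be sketched separately, keeping at most $k$ rows of each, so that the sketches yield an unbiased estimate $W$ with*

$$\mathbb E\|W-A^TB\|_F^2\le\frac{2}{k-1}\|A\|_F^2\|B\|_F^2.$$

For rows with at most $s$ non-zeros, this gives size $O(s/\epsilon^2)$. That bound is optimal in the worst case up to the word size, by the usual indexing argument (Kremer et al., 1999). If $A$ has $c/\epsilon^2$ rows of $s$ random signs, for a small constant $c$, then an estimate of $A^Te_i$ reveals most of row $i$. Clarkson and Woodruff (2009) prove worst-case lower bounds for matrix products in data streams. These arguments do not determine the cost of a matrix with entries at many scales.

### 1.2 Entrywise Sampling Based Approximation

One can also sample individual entries, as Achlioptas and McSherry (2007) did for spectral norm approximation. Two papers in this line are closest to ours.

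Achlioptas et al. (2013) bound the sample size using the ratio $\sum_i\|A_i\|_1^2/\|A\|_F^2$. For a class of "data matrices", their distribution nearly minimizes the matrix Bernstein bound among all sampling distributions.

Braverman et al. (2021), building on Gupta and Sidford (2018), combine row and entry sampling to multiply matrices whose rows and columns have small $\ell_1/\ell_2$ ratio. Their algorithm sees both factors. They also construct particular matrices that have no sparse spectral approximation.

The optimality results in these papers compare against other sampling distributions or other sparse matrices. A general sketch may rotate the input, quantize it, or exploit its singular vectors. We compare against all such sketches. Instance optimality has also been studied for a different cost, the number of matrix-vector queries (Musco and Ramesh, 2026).

### 1.3 Our Results

No lower bound can hold for one fixed matrix, since the estimator could have that matrix built in. We therefore fix the magnitudes and let the signs vary. For a non-zero matrix $A$, let

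$$[A]=\{A' : |A'_{ix}|=|A_{ix}|\text{ for all } i,x\}.$$

**Definition 1.** A *scheme* for $[A]$ uses a random seed to encode each $A'\in[A]$ as a bit string, with a prefix-free code for each seed. Given the string, the seed and all of $B$, it outputs an estimate of $A'^TB$. Its size is the largest expected string length over $A'\in[A]$. We write $\mathrm{OPT}_\epsilon(A)$ for the infimum size of a scheme that, for each $A'$ and $B$, has accuracy $\epsilon$ with probability at least $9/10$.

A scheme may be designed with full knowledge of the magnitudes. Every method in the sketching setting gives a scheme, because the estimator can compute $\mathcal S(B)$ itself. Lower bounds on $\mathrm{OPT}$ thus apply however large the sketch of $B$ is.

**Definition 2.** An *$\epsilon$-plan* for $A$ assigns a number $p_{ix}\in(0,1]$ to each non-zero entry so that

$$\sum_x A_{ix}^2\left(\frac1{p_{ix}}-1\right)\le\epsilon^2\|A\|_F^2\qquad\text{for every row } i. \tag{2}$$

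The *load* of column $x$ is $k_x=\sum_i p_{ix}$. Minimizing over $\epsilon$-plans, define

$$\Phi_\epsilon(A)=\min_p\sum_x\left(k_x-\tfrac14\right)_+,\qquad \Psi_\epsilon(A)=\min_p\sum_x k_x.$$

Both programs are convex. The program for $\Psi$ splits by rows into the vector sparsification problem of Wangni et al. (2018). In $\Phi$, the first quarter of a sample in each column is free. Our main result shows that this allowance captures nearly all the savings available to an arbitrary sketch.

**Theorem 2** (Main Result). *Let $A\neq0$, let $\epsilon\in(0,1/2]$, and set $L=\lceil\log_2(2/\epsilon^2)\rceil$.*

*(a) For any $B\ne0$, Algorithm 1 sketches $A$ and $B$ separately, storing at most $2\Phi_\epsilon(A)$ and $2\Phi_\epsilon(B)$ entries in expectation. Algorithm 2 then has accuracy $10\epsilon$ with probability at least $9/10$. Moreover,*

$$\mathrm{OPT}_{10\epsilon}(A)\le2\,\Phi_\epsilon(A).$$

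*(b) Conversely,*

$$\mathrm{OPT}_{\epsilon/20}(A)\ge\frac{\Phi_\epsilon(A)}{700\,L}.$$

The gap does not depend on $n$, on $d$, or on the range of the entries. A stored entry costs one bit when the estimator knows the magnitudes, and $O(1)$ numbers when it does not. So, with a further loss of the word size, one algorithm competes with the best scheme for every class $[A]$.

The logarithm in part (b) is necessary, even if we allow any constant factor change in accuracy.

**Theorem 3.** *For every $\epsilon\in(0,1/8]$ there is a matrix $A$ with $O(1/\epsilon^2)$ rows and $\Phi_\epsilon(A)>0$ such that, for all $\gamma\in(0,1]$,*

$$\mathrm{OPT}_{\gamma\epsilon}(A)=O\left(\frac{\Phi_\epsilon(A)}{\gamma^2\log(1/\epsilon)}\right).$$

For unbiased estimators, such as the one in Fact 1, there is no logarithmic gap and no loss in accuracy.

**Theorem 4.** *Let $A\ne0$ and $\epsilon>0$. Consider schemes that satisfy $\mathbb EW=A'^TB$ and $\mathbb E\|W-A'^TB\|_F^2\le\epsilon^2\|A\|_F^2\|B\|_F^2$ for all $A'\in[A]$ and all $B$. One such scheme has size at most $8\Psi_\epsilon(A)$. Every such scheme uses at least $\Psi_\epsilon(A)/2$ bits in expectation on a uniformly random member of $[A]$.*

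We prove Theorem 2 in Sections 2 and 3, Theorem 3 in Section 4, and Theorem 4 in Appendix B. We leave open the problem of finding an explicit formula that gives $\mathrm{OPT}$ up to constants for every matrix.

### 1.4 Example Applications

**Rows with decaying entries.** A matrix can be dense even though most of the mass of each row lies in a few coordinates. Its sketch size can then be independent of the dimensions.

**Corollary 5.** *Let $\epsilon\in(0,1/2]$. If the rows of $A$ have at most $s$ non-zeros, then $\Phi_\epsilon(A)\le2s/\epsilon^2$. Suppose instead that the $t$-th largest magnitude in each row $A_i$ is at most $C\|A_i\|_2\,t^{-\alpha}$, for constants $C$ and $\alpha>1/2$. Then*

$$\Phi_\epsilon(A)=\begin{cases}O(\epsilon^{-2}) & \alpha>1,\\ O(\epsilon^{-2}\log^2(1/\epsilon)) & \alpha=1,\\ O(\epsilon^{-2/(2\alpha-1)}) & 1/2<\alpha<1.\end{cases}$$

At $\alpha=1$, Fact 1 gives size $O(d/\epsilon^2)$, or $O(\epsilon^{-4})$ if each row is first truncated to relative error $\epsilon$. The corollary is proved in Appendix A.

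**Non-negative data.** The lower bound also applies to data without signs, such as term frequency matrices. Suppose a sketch has accuracy $\epsilon/30$ with probability $19/20$ on every matrix obtained from a non-negative $A$ by zeroing some entries. Each $A'\in[A]$ is a difference of two such matrices whose Frobenius norms sum to at most $\sqrt2\|A\|_F$. Sketching both gives a scheme for $[A]$ with accuracy $\epsilon/20$. The sketch must therefore use at least $\Phi_\epsilon(A)/(1400L)$ expected bits on one of these non-negative matrices.

### 1.5 Notation and Preliminaries

**Linear algebra.** We index rows by $i$ and columns by $x$. Row $i$ of $A$, viewed as a column vector, is $A_i$. For matrices, $\|\cdot\|_2$ is the operator norm. We write $t_+=\max(t,0)$. Sums involving a plan range over non-zero entries, and we set $p_{ix}=0$ elsewhere. Throughout,

$$\eta=\epsilon\|A\|_F,\qquad \eta'=\epsilon\|B\|_F.$$

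**Information theory.** Let $H_2$ be the binary entropy function. The following combines the source coding bound, the chain rule and Fano's inequality (Cover and Thomas, 2006).

**Fact 6.** *Let $z_1,\dots,z_N$ be independent uniform signs, independent of a seed $R$. Let $M$ be a message from a code that is prefix-free for each value of $R$. Then*

$$\mathbb E|M|\ge\sum_c I(z_c;M,R).$$

*If a function of $(M,R)$ guesses $z_c$ with error probability $e_c$, then $I(z_c;M,R)\ge1-H_2(e_c)$.*

## 2 Matrix Product Sketching with Entrywise Sampling

The sketch first deletes the columns of small load. It then selects rows by coordinated Threshold Sampling, as in Daliri et al. (2025), and samples entries within the selected rows. The deleted columns may hold almost all of the Frobenius mass of $A$. We show that they nevertheless have small operator norm, which is all that a product requires.

> **Algorithm 1: Entrywise Coordinated Sampling**
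>
> **Input:** $A$, an $\epsilon$-plan $p$ (by default, one attaining $\Phi_\epsilon(A)$), and shared independent uniform values $h(1),\dots,h(n)\in[0,1]$.
>
> 1. Form $\hat A$ by zeroing every column of $A$ with $k_x\le1/2$.
> 2. For each non-zero row of $\hat A$, set $r_i=\min(1,\|\hat A_i\|_2^2/\eta^2)$.
> 3. For each non-zero entry of $\hat A$, set $q_{ix}=\min(1,p_{ix}/r_i)$. Using fresh independent coins, set $\tilde A_{ix}=\hat A_{ix}/q_{ix}$ with probability $q_{ix}$. All other entries of $\tilde A$ are zero.
> 4. Store $(i,x,\tilde A_{ix},r_i)$ whenever $h(i)\le r_i$ and $\tilde A_{ix}\ne0$.

Write $\hat B,\tilde B,r'_i$ for the same quantities computed from $B$. The two sketches share $h$ and use independent coins in step 3.

> **Algorithm 2: Product Estimation**
>
> Let $\mathcal T$ be the set of rows that occur in both sketches. Return
> $$W=\sum_{i\in\mathcal T}\frac{\tilde A_i\tilde B_i^T}{\min(r_i,r'_i)}.$$

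**Theorem 7.** *For any $\epsilon$-plans for $A$ and $B$, we have $\mathbb EW=\hat A^T\hat B$ and*

$$\mathbb E\|W-\hat A^T\hat B\|_F^2\le8\epsilon^2\|A\|_F^2\|B\|_F^2,\qquad \|\hat A^T\hat B-A^TB\|_F^2\le2\epsilon^2\|A\|_F^2\|B\|_F^2.$$

*The same holds if step 1 is skipped, so that $\hat A=A$ and $\hat B=B$.*

The proof uses the following lemma, whose proof is in Appendix A.

**Lemma 8.** *We have $\|A-\hat A\|_2\le\eta$. For each non-zero row of $\hat A$, we have $\mathbb E\tilde A_i=\hat A_i$ and $\mathbb E\|\tilde A_i\|_2^2\le\|\hat A_i\|_2^2+r_i\eta^2$. This holds with or without step 1.*

*Proof of Theorem 7.* Only rows with $\hat A_i\ne0$ and $\hat B_i\ne0$ matter. Each contributes

$$W^{(i)}=\frac{\mathbf 1[h(i)\le\min(r_i,r'_i)]}{\min(r_i,r'_i)}\,\tilde A_i\tilde B_i^T.$$

These matrices are independent, and $\mathbb EW^{(i)}=\hat A_i\hat B_i^T$.

Put $a=\|\hat A_i\|_2^2$ and $b=\|\hat B_i\|_2^2$, and suppose that $r_i\le r'_i$. By definition, $a/r_i\le a+\eta^2$ and $r'_i\eta'^2\le b$. Lemma 8 gives

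$$\begin{aligned}\mathbb E\|W^{(i)}-\hat A_i\hat B_i^T\|_F^2&\le\frac{(a+r_i\eta^2)(b+r'_i\eta'^2)}{r_i}-ab\\&\le(a+2\eta^2)(b+r'_i\eta'^2)-ab\ \le\ a\eta'^2+4b\eta^2.\end{aligned}$$

By symmetry, the variance is at most $4(a\eta'^2+b\eta^2)$ in both cases. Summing over rows proves the first inequality.

For the second, write

$$A^TB-\hat A^T\hat B=(A-\hat A)^TB+\hat A^T(B-\hat B).$$

The two terms are supported on disjoint sets of rows. By Lemma 8, their squared Frobenius norms are at most $\eta^2\|B\|_F^2$ and $\eta'^2\|A\|_F^2$. ∎

*Proof of Theorem 2(a).* By Theorem 7, the mean squared error is at most $10\epsilon^2\|A\|_F^2\|B\|_F^2$. Markov's inequality gives the stated accuracy.

An entry in a surviving column is stored with probability $r_iq_{ix}\le p_{ix}$. The expected number of stored entries is therefore at most

$$\sum_{x:\,k_x>1/2}k_x\le2\sum_x\left(k_x-\tfrac14\right)_+=2\Phi_\epsilon(A).$$

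To bound $\mathrm{OPT}$, use one plan for all of $[A]$ and put all coins in the seed. The estimator then knows the position and magnitude of every stored entry, so the encoder only sends their signs. ∎

## 3 A Lower Bound for Every Pattern of Magnitudes

Independent random signs do not give the lower bound. They can make the operator norm so small that the zero matrix is a valid estimate. We instead choose sets of entries within each column, called *cells*, and give all entries of a cell the same random sign. A suitable query vector adds these entries without cancellation and reveals that sign.

We need many cells, each large enough to be decoded. The dual of the program for $\Phi$ tells us how to choose both the cells and the queries.

**Lemma 9.** *Let $p$ attain $\Phi_\epsilon(A)$. There are $\mu\in\mathbb R_{\ge0}^n$ and $w\in[0,1]^d$ such that, with $Z=\sum_xw_xk_x$:*

1. *$w_x=1$ if $k_x>1/4$, and $w_x=0$ if $k_x<1/4$. In particular, $Z\ge\Phi_\epsilon(A)$.*
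2. *$\mu_i|A_{ix}|\ge\sqrt{w_x}\,p_{ix}$ for all $i,x$.*
3. *$\eta^2\|\mu\|_2^2\le Z$.*
4. *$\sum_xw_xk_x^2\le Z/\epsilon^2$.*

*Proof.* Constraint (2) bounds each variable away from zero, so the minimum is attained. Taking all variables slightly below $1$ satisfies every constraint strictly. The Karush–Kuhn–Tucker conditions therefore hold at $p$ (Rockafellar, 1970, §28).

Let $\mu_i^2$ be the multiplier of (2) for row $i$, and let $\nu_{ix}\ge0$ be the multiplier of $p_{ix}\le1$. There are subgradients $w_x$ of $t\mapsto(t-1/4)_+$ at $k_x$ such that, for every non-zero entry,

$$\frac{\mu_i^2A_{ix}^2}{p_{ix}^2}=w_x+\nu_{ix},\qquad \nu_{ix}(1-p_{ix})=0.$$

This gives items 1 and 2. By complementary slackness for row $i$,

$$\mu_i^2\eta^2=\sum_x\mu_i^2A_{ix}^2\frac{1-p_{ix}}{p_{ix}}=\sum_xw_xp_{ix}(1-p_{ix})\le\sum_xw_xp_{ix}.$$

Summing over $i$ gives item 3. Finally, item 2, Cauchy–Schwarz and item 3 give

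$$\sum_xw_xk_x^2\le\sum_x\Big(\sum_i\mu_i|A_{ix}|\Big)^2\le\|A\|_F^2\|\mu\|_2^2\le Z/\epsilon^2.\qquad∎$$

Item 4 implies that only $O(\log(1/\epsilon))$ scales of column load matter. This is why the dimensions do not appear in the gap.

*Proof of Theorem 2(b).* We may assume $\Phi_\epsilon(A)>0$. Take $p,\mu,w,Z$ from Lemma 9, and sort columns into *levels*:

$$X_0=\{x:\tfrac14\le k_x<16L\},\qquad X_j=\{x:8L2^j\le k_x<16L2^j\}\quad(1\le j\le L).$$

Let $Z_j=\sum_{x\in X_j}w_xk_x$. A column in no level has either $w_x=0$ or $k_x>2/\epsilon^2$. By item 4, such columns contribute at most $Z/2$ to $Z$. Hence $\sum_{j=0}^LZ_j\ge Z/2$.

**Choosing the cells.** We will use $J$ of the levels, and choose a partition of the rows into groups for each level in use. A cell is a pair $c=(x,G)$, where $x$ is a column in one of these levels and $G$ is a group of that level's partition. Its *signal* is

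$$t_c=\sum_{i\in G}\mu_i|A_{ix}|\ \ge\ \sqrt{w_x}\sum_{i\in G}p_{ix}.$$

We claim that the partitions, and weights $\omega_c\in[0,1]$, can be chosen so that

$$t_c^2\ge4LJ\,\omega_c\quad\text{for every cell},\qquad \Lambda:=\sum_c\omega_c\ge\frac{Z}{128L}. \tag{3}$$

*Case 1: $Z_0\ge Z/4$.* Use only level $0$, so $J=1$, and put all rows in one group. Give the cell in column $x$ weight $\omega_c=w_xk_x/(16L)\le1$. Since $k_x\ge1/4$,

$$t_c^2\ge w_xk_x^2\ge w_xk_x/4=4L\omega_c.$$

The total weight is $Z_0/(16L)\ge Z/(64L)$, so (3) holds.

*Case 2: $Z_0<Z/4$.* Now $\sum_{j\ge1}Z_j\ge Z/4$. Use levels $1,\dots,L$, so $J=L$. All columns in these levels have $w_x=1$.

For level $j$, assign each row independently and uniformly to one of $2^j$ groups. For $x\in X_j$ and a fixed group $G$, the sum $\sum_{i\in G}p_{ix}$ has mean $k_x/2^j\ge8L$. Its variance is at most its mean, because $p_{ix}\le1$. By Chebyshev's inequality, it is at least $4L$ with probability at least $1/2$.

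We can therefore fix a partition for which this sum is at least $4L$ in at least half of the level's cells. Give those cells weight $1$ and the others weight $0$. A cell of weight $1$ has $t_c^2\ge16L^2\ge4LJ$. Level $j$ has total weight at least $|X_j|2^j/2\ge Z_j/(32L)$. Summing over $j$ proves (3).

**Encoding the signs.** Each column lies in at most one level, so different cells occupy disjoint sets of entries. Draw an independent uniform sign $z_c$ for each cell. For $c=(x,G)$ and $i\in G$, set $A'_{ix}=z_c|A_{ix}|$. Leave all other entries unchanged. Then $A'\in[A]$.

For each group $G$ of each level in use, let $b_G$ equal $\mu$ on $G$ and zero elsewhere. These queries do not depend on the signs. For every cell $c=(x,G)$,

$$(A'^Tb_G)_x=z_ct_c.$$

**Decoding the signs.** Take any scheme with accuracy $\epsilon/20$, and let $M$ be its encoding of $A'$. Run its estimator on each query $b_G$. Guess $z_c$ to be the sign of coordinate $x$ of the answer, breaking ties arbitrarily. Let $e_c$ be the probability that this guess is wrong.

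Call a query *successful* if its squared error is at most $\eta^2\|b_G\|_2^2/400$. Within one level, the values $\|b_G\|_2^2$ sum to $\|\mu\|_2^2$. By item 3, the successful queries have total squared error at most $JZ/400$.

A wrong guess for $c$ contributes at least $t_c^2\ge4LJ\omega_c$ to the squared error of its query. So the wrongly guessed cells of successful queries have total weight at most

$$\frac{JZ/400}{4LJ}=\frac{Z}{1600L}\le0.08\,\Lambda.$$

Each query fails with probability at most $1/10$. The cells of failed queries thus have expected total weight at most $0.1\,\Lambda$. Together, these bounds give

$$\bar e:=\frac1\Lambda\sum_c\omega_ce_c<\frac14.$$

We now apply Fact 6, then $\omega_c\le1$, and then the concavity of $H_2$:

$$\mathbb E|M|\ge\sum_c\big(1-H_2(e_c)\big)\ge\sum_c\omega_c\big(1-H_2(e_c)\big)\ge\Lambda\big(1-H_2(\bar e)\big).$$

Since $1-H_2(1/4)>0.188$, the right side is at least $Z/(700L)\ge\Phi_\epsilon(A)/(700L)$. This is an average over members of $[A]$, so some member has at least this expected length. ∎

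## 4 The Logarithmic Factor Is Necessary

A plan must divide the error allowance of each row among all scales of columns. We construct a matrix for which it is cheaper to mix the rows by a rotation and then quantize them. The rotation is drawn from a distribution that depends on the signs.

The quantizer comes from the classical volume bound for the entropy of an ellipsoid (Kolmogorov and Tikhomirov, 1959). We prove the version we need in Appendix A.

**Lemma 10.** *Let $\tau>0$. For vectors $y$ indexed by a fixed finite set of positive integers, define $\rho(y)=\sum_x x\,y_x^2$. There is a prefix-free code that represents each $y$ with squared Euclidean error at most $2\tau^2$, using at most $4(1+\rho(y)/\tau^2)$ bits.*

*Proof of Theorem 3.* Let $u=\lceil1/\epsilon\rceil$ and $n=u^2$. Fix a finite set $\mathcal Q$ of $n\times n$ orthogonal matrices that contains a point within operator distance $1/(2n)$ of every orthogonal matrix. Set $D=\lceil\log_2|\mathcal Q|\rceil+4n$.

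Our matrix has $n$ rows and columns labeled $x=D+1,\dots,Du$. Its entries are

$$A_{ix}=\frac{a_x}{\sqrt n},\qquad a_x=\frac{\sqrt D}{x}.$$

Column $x$ has norm $a_x$. Elementary estimates give

$$\tfrac14\le\|A\|_F^2\le1,\qquad \sum_xa_x\ge\sqrt D\ln(u/2),\qquad \sum_xx\,a_x^2\le D\ln u. \tag{4}$$

**Every plan is expensive.** Sum (2) over the rows and use $\sum_i1/p_{ix}\ge n^2/k_x$. This gives

$$\sum_x\frac{a_x^2}{k_x}\le\eta^2+\frac{\|A\|_F^2}{n}\le2\epsilon^2.$$

By Cauchy–Schwarz, $\sum_xk_x\ge(\sum_xa_x)^2/(2\epsilon^2)$. There are fewer than $Du$ columns, so

$$\Phi_\epsilon(A)\ge\frac{D\ln^2(u/2)}{2\epsilon^2}-\frac{Du}{4}=\Omega\left(\frac{D\log^2(1/\epsilon)}{\epsilon^2}\right). \tag{5}$$

**A shorter encoding.** Fix $A'\in[A]$ and set $\tau=\gamma\epsilon/13$. Given $Q\in\mathcal Q$, send the name of $Q$ and encode each row of $QA'$ by Lemma 10. Multiplication by $Q$ preserves column norms, so $\sum_i\rho((QA')_i)=\sum_xx\,a_x^2$. By (4), the message length is at most

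$$D+\frac{4D\ln u}{\tau^2}=O\left(\frac{D\log(1/\epsilon)}{\gamma^2\epsilon^2}\right). \tag{6}$$

The estimator recovers $QA'+F_Q$, where each row of $F_Q$ has squared norm at most $2\tau^2$. Multiplying by $Q^T$ gives $A'+E_Q$, with $E_Q=Q^TF_Q$. The estimator returns $(A'+E_Q)^TB$.

**Choosing the rotation.** Let $Y$ be any positive semidefinite $n\times n$ matrix of trace $1$. Choose $Q\in\mathcal Q$ within $1/(2n)$ of an orthogonal matrix that diagonalizes $Y$. Then $\|QYQ^T-\Sigma\|_2\le1/n$ for a non-negative diagonal matrix $\Sigma$ of trace $1$. Hence

$$\operatorname{tr}(YE_QE_Q^T)=\operatorname{tr}(QYQ^TF_QF_Q^T)\le\operatorname{tr}(\Sigma F_QF_Q^T)+\frac{\|F_Q\|_F^2}{n}\le4\tau^2.$$

The matrices $Y$ form a compact convex set, and the left side is linear in $Y$. By the minimax theorem, one distribution on $\mathcal Q$ achieves this bound in expectation for all $Y$. Equivalently,

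$$\mathbb E[E_QE_Q^T]\preceq4\tau^2I.$$

The encoder draws $Q$ from this distribution. The distribution may depend on $A'$, since $Q$ is part of the message. For every $B$,

$$\mathbb E\|E_Q^TB\|_F^2\le4\tau^2\|B\|_F^2\le\tfrac1{10}\gamma^2\epsilon^2\|A\|_F^2\|B\|_F^2.$$

By Markov's inequality, the scheme has accuracy $\gamma\epsilon$ with probability at least $9/10$. Comparing (5) with (6) completes the proof. ∎

This scheme also works in the sketching setting. Here $B$ has only $O(1/\epsilon^2)$ rows, so it can be stored whole within the row budget of Fact 1.

## A Supporting Proofs

*Proof of Lemma 8.* The first claim is a form of the Schur test. Let $X$ be the set of deleted columns. For $x\in X$ we have $p_{ix}\le k_x\le1/2$, and so $k_x/p_{ix}\le1/p_{ix}-1$. For any $y\in\mathbb R^n$, Cauchy–Schwarz and (2) give

$$\sum_{x\in X}\Big(\sum_iA_{ix}y_i\Big)^2\le\sum_{x\in X}k_x\sum_i\frac{A_{ix}^2y_i^2}{p_{ix}}\le\sum_iy_i^2\sum_{x\in X}A_{ix}^2\left(\frac1{p_{ix}}-1\right)\le\eta^2\|y\|_2^2.$$

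Thus $\|A-\hat A\|_2\le\eta$.

Step 3 is unbiased by construction. Since $r_i\le1$,

$$\frac1{q_{ix}}-1=\left(\frac{r_i}{p_{ix}}-1\right)_+\le r_i\left(\frac1{p_{ix}}-1\right).$$

Multiplying by $\hat A_{ix}^2$, summing over $x$ and applying (2) gives $\mathbb E\|\tilde A_i\|_2^2-\|\hat A_i\|_2^2\le r_i\eta^2$. ∎

*Proof of Lemma 10.* Extend $y$ by zeros to all positive integers. Let $\ell=\lfloor\rho(y)/\tau^2\rfloor+1$, and write $\ell$ in unary using $\ell$ bits. The coordinates beyond $\ell$ have squared norm at most $\rho(y)/\ell\le\tau^2$, and we discard them.

The first $\ell$ coordinates lie in the ellipsoid $\mathcal E\subset\mathbb R^\ell$ with semi-axes $\tau\sqrt{\ell/x}$, for $x=1,\dots,\ell$. Fix a maximal $\tau$-separated subset of $\mathcal E$. The open balls of radius $\tau/2$ around its points are disjoint. They lie in $\frac32\mathcal E$, because every semi-axis is at least $\tau$. Comparing volumes, the subset has at most

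$$3^\ell\sqrt{\ell^\ell/\ell!}\le(3\sqrt e)^\ell<8^\ell$$

points. Naming the nearest one takes $3\ell$ bits and adds squared error at most $\tau^2$. ∎

*Proof of Corollary 5.* Suppose $A=U+V$, where $U$ and $V$ have disjoint supports and $\|V\|_F\le\eta/3$. On these two supports, respectively, set

$$p_{ix}=\min\left(1,\frac{2|U_{ix}|\,\|U_i\|_1}{\eta^2}\right)\qquad\text{and}\qquad p_{ix}=\frac{V_{ix}^2}{4\sum_jV_{jx}^2}.$$

In each row, the entries of $U$ contribute at most $\eta^2/2$ to the left side of (2). The entries of $V$ contribute at most $4\|V\|_F^2\le\eta^2/2$. So $p$ is an $\epsilon$-plan. The entries of $V$ add at most $1/4$ to each load, which gives

$$\Phi_\epsilon(A)\le\frac{2\sum_i\|U_i\|_1^2}{\epsilon^2\|A\|_F^2}. \tag{7}$$

For $s$-sparse rows, take $V=0$ and use $\|A_i\|_1^2\le s\|A_i\|_2^2$.

For decaying rows, let $U$ keep the $s$ largest magnitudes in each row, or the whole row if $s\ge d$. Then

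$$\|V\|_F^2\le\frac{C^2s^{1-2\alpha}}{2\alpha-1}\|A\|_F^2,$$

so we may take $s=\Theta(\epsilon^{-2/(2\alpha-1)})$. By (7),

$$\Phi_\epsilon(A)\le\frac{2C^2}{\epsilon^2}\Big(\sum_{t\le s}t^{-\alpha}\Big)^2.$$

The sum is $O(1)$, $O(\log s)$ or $O(s^{1-\alpha})$ in the three cases. Substituting for $s$ gives the stated bounds. ∎

## B Matrix Product Sketching with Unbiased Estimators

An unbiased estimator cannot ignore a part of the matrix just because that part has small operator norm. Independent signs are then enough for the lower bound, and we can read a plan directly from the scheme.

*Proof of Theorem 4.* If $p$ is an $\epsilon$-plan, then $\min(1,8p)$ is an $(\epsilon/\sqrt8)$-plan. Thus $\Psi_{\epsilon/\sqrt8}(A)\le8\Psi_\epsilon(A)$. Run Algorithms 1 and 2 with parameter $\epsilon/\sqrt8$ and plans attaining $\Psi_{\epsilon/\sqrt8}$, skipping step 1. Theorem 7 gives the required mean and variance. Sending one sign per stored entry proves the upper bound.

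For the lower bound, let $A'_{ix}=z_{ix}|A_{ix}|$ with independent uniform signs. Let $M$ be the encoding of $A'$ and $R$ the seed. For each non-zero entry, let $Y_{ix}$ be coordinate $x$ of the estimate of $A'^Te_i$, divided by $|A_{ix}|$. Unbiasedness gives $\mathbb E[Y_{ix}\mid z]=z_{ix}$.

Define $p_{ix}=1/\mathbb E[Y_{ix}^2]\in(0,1]$. The mean squared error on the query $e_i$ is at least $\sum_xA_{ix}^2(1/p_{ix}-1)$, and by assumption it is at most $\eta^2$. So $p$ is an $\epsilon$-plan.

Let $\xi_{ix}=\mathbb E[z_{ix}\mid M,R]$. Since $Y_{ix}$ is a function of $(M,R)$,

$$1=\mathbb E[z_{ix}Y_{ix}]=\mathbb E[\xi_{ix}Y_{ix}]\le\sqrt{\mathbb E[\xi_{ix}^2]/p_{ix}}.$$

Pinsker's inequality now gives

$$I(z_{ix};M,R)=\mathbb E\left[1-H_2\left(\frac{1+\xi_{ix}}2\right)\right]\ge\frac{\mathbb E[\xi_{ix}^2]}2\ge\frac{p_{ix}}2.$$

By Fact 6, $\mathbb E|M|\ge\frac12\sum_{i,x}p_{ix}\ge\frac12\Psi_\epsilon(A)$. ∎
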